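# AN EXPONENTIAL LOWER BOUND FOR CONTINUOUS FARKAS CERTIFICATES IN SEMI-INFINITE PROGRAMMING WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slater type conditions, together with upper semicontinuity in a compact index, give a finitely supported Farkas certificate for each inequality of a set containment. We ask how large the supports must be if the certificates are to vary continuously with the inequality. We study linear systems in $\mathbb R^n$ with distinct unit normals and a bounded solution set, and call such a system dual stable if its set of optimal dual measures is nonempty and lower semicontinuous in the objective. For each $n\ge5$ we construct a dual stable $C^\infty$ Slater system and a containment for which $n$ constraints certify each inequality, but every continuous family of certificates somewhere uses at least $2^{\lfloor (n-1)/2\rfloor}$ constraints. Conversely, $(2n)^{n-1}$ constraints suffice for all dual stable Slater systems of this form. In $\mathbb R^6$, continuity can force infinite support if dual stability is dropped, or if the Slater condition is relaxed to the weak or quasi Slater condition. As an application, we obtain a continuous Carathéodory theorem for stable compact convex sets, with an exponential lower bound on the number of points.

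**Key words.** Slater condition, quasi Slater condition, semi-infinite programming, set containment, Farkas lemma, continuous selection, stable convex set.

**AMS subject classifications.** Primary, 90C34, 52A35; Secondary, 90C31, 54C65

## 1. Introduction.

A set containment problem involves a system of inequalities, which we take in the normalized linear form

$$f_i(x):=\langle i,x\rangle-b(i)\le0\quad\text{for each } i\in I, \tag{1.1}$$

and asks whether its solution set $S$ satisfies

$$S\subseteq\{x\in\mathbb R^n:\langle u_j,x\rangle\le a_j\ \text{ for each } j\in J\}. \tag{1.2}$$

Throughout, $I$ is a compact set of unit vectors, $b:I\to[0,\infty)$ is lower semicontinuous (lsc), and $S$ is bounded. The set $J$ is a metric space and $j\mapsto(u_j,a_j)$ is continuous. A *certificate* for the $j$th inequality is a finite nonnegative Borel measure $\lambda_j$ on $I$ with

$$\int i\,d\lambda_j(i)=u_j\quad\text{and}\quad\int b\,d\lambda_j\le a_j. \tag{1.3}$$

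For finite $I$ and $J$, the certificates are the rows of the nonnegative matrix in Mangasarian's characterization [7]. Jeyakumar [3] treated infinite $I$. Li, Zhao and Hu [6] allowed $J$ to be infinite as well. They showed that the Slater, weak Slater and quasi Slater conditions each imply the Farkas–Minkowski qualification when $I$ is compact metric and $i\mapsto f_i(x)$ is upper semicontinuous. Under these hypotheses, (1.2) holds if and only if each $j$ has a certificate with *finite support* [6, Corollary 4.2]. The hypotheses were relaxed further in [5]. For (1.1) under the Slater condition, Carathéodory's theorem reduces each support to at most $n$ points.

These results choose a certificate separately for each $j$. Once $J$ is infinite, it is natural to ask for a weak\* continuous family $j\mapsto\lambda_j$. For compact $J$, such a family is a positive operator $C(I)\to C(J)$, the direct analogue of Mangasarian's matrix. For a finite Slater system, continuity costs nothing: a triangulation of the boundary of the polar of $S$ gives continuous certificates with at most $n$ atoms (cf. Kalman [4]).

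For infinite systems, the optimal dual solutions may jump as the objective varies. We exclude this obvious obstruction by assuming *dual stability* (Definition 2.2). Let $N(n)$ be the least $N$ such that every containment (1.2), for every dual stable Slater system (1.1) in $\mathbb R^n$, has a continuous family of certificates with at most $N$ atoms each. Our main result is that

$$2^{\lfloor (n-1)/2\rfloor}\le N(n)\le(2n)^{n-1}\quad\text{for } n\ge5. \tag{1.4}$$

The lower bound is attained or exceeded by an example in which $I$ is the whole sphere, $b$ is $C^\infty$, and the larger set in (1.2) is a circular cylinder. We also show that in $\mathbb R^6$ no finite bound survives if dual stability is dropped, or if the Slater condition is replaced by the weak or quasi Slater condition of [6].

The closest earlier work concerns representing measures. Vesterstrøm [15], O'Brien [9] and Papadopoulou [10] characterized the compact convex sets whose barycenter map is open, now called *stable*; see also [12]. For such sets in $\mathbb R^n$, Michael's theorem [8] gives a continuous choice of representing measures. Continuous choices are also studied in [2], and approximate ones in [13]. Michael's theorem gives no control of supports. We know of no earlier dimension-dependent bound on the supports for general stable sets, and of no superlinear lower bound for them.

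Our lower bound starts from a classical device: a moving hole obstructs continuous selections by Brouwer's theorem (see [1, Chapter 1]). We nest such holes so that every atom can be forced to split in two, repeatedly, and we realize the resulting sets as faces of a single smooth stable body.

Section 2 translates the problem into convex geometry. Section 3 proves (1.4) and gives the examples in $\mathbb R^6$. Section 4 contains applications to Carathéodory's theorem and to approximate certificates.

## 2. Notation and preliminary results.

We write $|\cdot|$ for the Euclidean norm, $\mathbb S^k$ for the unit sphere of $\mathbb R^{k+1}$, and $\#$ for cardinality. For a compact metric space $Y$, the finite nonnegative measures $\mathcal M_+(Y)$ and the probability measures $\mathcal P(Y)$ carry the weak\* topology. We often use the following fact:

$$\mu_k\to\mu,\ \ O\text{ open},\ \ \mu(O)>0\quad\Longrightarrow\quad\mu_k(O)>0\ \text{ for all large }k. \tag{2.1}$$

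In particular, the condition $\#\operatorname{supp}\mu\le N$ is closed.

Let $K\subseteq\mathbb R^n$ be compact and convex. For $u\in K$, put

$$L(u):=\{v:u\pm\tau v\in K\text{ for some }\tau>0\},\qquad d(u):=\dim L(u).$$

Then $F(u):=K\cap(u+L(u))$ is the face containing $u$ in its relative interior. Every $\mu\in\mathcal P(K)$ with barycenter $u$ is carried by $F(u)$. The set of extreme points is $\operatorname{ext}K=\{d=0\}$.

In the next proposition, (i)⇔(ii) is due to O'Brien [9] and (i)⇔(iii) to Papadopoulou [10].

**PROPOSITION 2.1.** *For a compact convex set $K\subseteq\mathbb R^n$, the following are equivalent:*

(i) *the midpoint map $K\times K\to K$ is open;*

(ii) *the barycenter map $\mathcal P(K)\to K$ is open;*

(iii) *each skeleton $K_k:=\{u\in K:d(u)\le k\}$ is closed, that is, $d$ is lsc.*

Such a set is called *stable*. We use openness in its sequential form: a sequence converging to the image of a point lifts to a sequence converging to that point.

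Return to (1.1). We call it a *Slater system* if $b>0$ on $I$. Then $\min b>0$, so up to a translation this is the Slater condition of [6]. Put $\sigma(u):=\max_{x\in S}\langle u,x\rangle$ and

$$\Lambda(u):=\Big\{\lambda\in\mathcal M_+(I):\int i\,d\lambda=u,\ \int b\,d\lambda=\sigma(u)\Big\}.$$

Note that $\int i\,d\lambda=u$ always implies $\int b\,d\lambda\ge\sigma(u)$.

**DEFINITION 2.2.** *The system* (1.1) *is dual stable if $\Lambda$ has nonempty values and is lsc on $\mathbb R^n$: whenever $u_k\to u$ and $\lambda\in\Lambda(u)$, there are $\lambda_k\in\Lambda(u_k)$ with $\lambda_k\to\lambda$.*

For a Slater system, the polar $K:=S^\circ=\{\sigma\le1\}$ is a convex body with $0\in\operatorname{int}K$. The set $I_*:=\{i\in I:b(i)=\sigma(i)\}$ is compact, since $b-\sigma$ is nonnegative and lsc. Define

$$X:=\{i/b(i):i\in I_*\}\subseteq\operatorname{bd}K,\qquad \mathcal R(u):=\{\mu\in\mathcal P(X):\mu\text{ has barycenter }u\}.$$

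**LEMMA 2.3.** *For a Slater system, the following assertions hold.*

(a) *There is a homeomorphism $\mathcal M_+(I_*)\to\mathcal M_+(X)$ that preserves the cardinality of supports and maps $\Lambda(u)$ onto $\mathcal R(u)$ for each $u\in\operatorname{bd}K$.*

(b) $\operatorname{ext}K\subseteq X$, *and each $\Lambda(u)$ contains a measure with at most $n$ atoms.*

(c) *The system is dual stable if and only if $\mathcal R$ is lsc on $\operatorname{bd}K$. In that case $K$ is stable.*

*Proof.* For $\lambda\in\Lambda(u)$ we have $\sigma(u)\le\int\sigma\,d\lambda\le\int b\,d\lambda=\sigma(u)$, so $\lambda$ is carried by $I_*$. On $I_*$ the function $b=\sigma$ is continuous and positive. Sending $\lambda$ to the image of $b\lambda$ under $i\mapsto i/b(i)$ therefore gives (a).

By [6, Corollary 4.2], recalled in the introduction, every $\Lambda(u)$ is nonempty. An extreme point is the barycenter only of its Dirac measure, so $\operatorname{ext}K\subseteq X$. Carathéodory's theorem in a proper face of $K$, together with the positive homogeneity of $\Lambda$, completes (b).

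The equivalence in (c) follows from (a) and homogeneity. At $u=0$, use that members of $\Lambda(u)$ have mass at most $\sigma(u)/\min b$.

Finally, suppose that $\mathcal R$ is lsc, and let $u_k\to u$ in $\operatorname{bd}K$. By (b), some $\mu\in\mathcal R(u)$ has a support that affinely spans $F(u)$. Choose $\mu_k\in\mathcal R(u_k)$ converging to $\mu$. Since $\mu_k$ is carried by $F(u_k)$, (2.1) gives $d(u_k)\ge d(u)$ for large $k$. As $d=n$ on $\operatorname{int}K$, the function $d$ is lsc on $K$. □

## 3. The Slater condition and continuous certificates.

We begin with the upper bound. Each point is split along several chords of its face, with weights that favor short chords. The weights are those of the Shortley–Weller difference scheme [14].

**PROPOSITION 3.1.** *Let $K\subseteq\mathbb R^n$ be a stable compact convex set. There is a continuous map $s:K\to\mathcal P(\operatorname{ext}K)$ such that $s(u)$ has barycenter $u$ and $\#\operatorname{supp}s(u)\le(2n)^{d(u)}$.*

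*Proof.* Put $s(u):=\delta_u$ on $K_0$. Suppose that $s$ has been constructed on $K_{k-1}$, and let $\Sigma:=K_k\setminus K_{k-1}$. Let $\Pi(u)$ be the orthogonal projection onto $L(u)$. If $u_j\to u$, openness of the midpoint map shows that each vector of $L(u)$ is a limit of vectors of $L(u_j)$. The dimension is constant on $\Sigma$, so $\Pi$ is continuous there.

For $u\in\Sigma$ and $0\ne v\in L(u)$, put
$$\rho(u,v):=\max\{\tau:u+\tau v\in K\}>0.$$
This is the only $\tau\ge0$ with $u+\tau v\in K_{k-1}$. Since $K_{k-1}$ is compact, $\rho$ is continuous.

Let $e_1,\dots,e_n$ be the standard basis, and set $v_l:=\Pi(u)e_l$. If $v_l\ne0$, put

$$\rho_l^\pm:=\rho(u,\pm v_l),\qquad\omega_l:=\frac1{\rho_l^+\rho_l^-},$$

and let $\xi_l$ be the probability measure on $\{u+\rho_l^+v_l,\ u-\rho_l^-v_l\}$ with barycenter $u$. If $v_l=0$, put $\omega_l:=0$.

The measures $\omega_l\xi_l$ depend continuously on $u\in\Sigma$. Indeed, $\rho$ is locally bounded away from zero on unit vectors, so $\rho_l^\pm\to\infty$ as $u$ approaches a zero of $v_l$ in $\Sigma$. Hence

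$$\xi(u):=\frac1{\omega(u)}\sum_l\omega_l\xi_l,\qquad\text{where }\ \omega(u):=\sum_l\omega_l>0,$$

defines a continuous map $\Sigma\to\mathcal P(K_{k-1})$. The measure $\xi(u)$ has barycenter $u$ and at most $2n$ atoms. The variance of $\xi_l$ is $\rho_l^+\rho_l^-|v_l|^2$, so

$$\int|y-u|^2\,\xi(u)(dy)=\frac{\sum_l|v_l|^2}{\omega(u)}=\frac k{\omega(u)}. \tag{3.1}$$

Suppose that $u_j\in\Sigma$ and $u_j\to u\in K_{k-1}$. We claim that $\omega(u_j)\to\infty$. Otherwise, along a subsequence, $\omega(u_j)\le c$ and $\Pi(u_j)$ converges to a projection $\Pi_\infty$ of rank $k$. Let $D:=\operatorname{diam}K$. At $u_j$, whenever $v_l\neq 0$, we have $\rho_l^+\rho_l^-\ge1/c$ and $\rho_l^\pm|v_l|\le D$. Hence $\rho_l^\pm\ge|v_l|/(cD)$, and
$$u_j\pm\frac{|v_l|}{cD}\,v_l\in K.$$
In the limit, $\Pi_\infty e_l\in L(u)$ for every $l$. This contradicts $d(u)<k$.

By (3.1), setting $\xi(u):=\delta_u$ on $K_{k-1}$ makes $\xi$ continuous on $K_k$. Then $s(u):=\int s(y)\,\xi(u)(dy)$ is the required extension to $K_k$. □

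**COROLLARY 3.2.** *A Slater system for which $K$ is stable and $X=\operatorname{ext}K$ is dual stable.*

*Proof.* Let $u_k\to u$ in $\operatorname{bd}K$ and $\mu\in\mathcal R(u)$. By Proposition 2.1, there are $\mu_k\in\mathcal P(K)$ with barycenters $u_k$ and $\mu_k\to\mu$. The measures $\int s\,d\mu_k\in\mathcal R(u_k)$ converge to $\int s\,d\mu=\mu$. Now apply Lemma 2.3(c). □

**THEOREM 3.3.** *Let* (1.1) *be a dual stable Slater system. Then $\Lambda$ has a continuous selection whose values are supported on at most $(2n)^{n-1}$ points. Consequently, every containment* (1.2) *has a continuous family of certificates with the same bound.*

*Proof.* By Lemma 2.3, $K$ is stable and $\operatorname{ext}K\subseteq X$. Since $d\le n-1$ on $\operatorname{bd}K$, Proposition 3.1 and Lemma 2.3(a) give such a selection $\lambda(\cdot)$ on $\operatorname{bd}K$. Extend it to $\mathbb R^n$ by positive homogeneity. If (1.2) holds, then $\sigma(u_j)\le a_j$, so $\lambda_j:=\lambda(u_j)$ satisfies (1.3). □

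We turn to the lower bound. Fix integers $m\ge r\ge2$. Let $T:=\mathbb S^m$, let $B$ be the closed unit ball of $\mathbb R^r$, and let $\Omega:=\mathbb S^{r-1}$. Given a family of maps $q_\nu:T\to\Omega$ and $c_\nu:T\to[\frac12,2]$, write

$$h_\nu(t,z):=\langle q_\nu(t),z\rangle-c_\nu(t),\qquad\Gamma_\nu(t):=\{z\in B:h_\nu(t,z)\ge0\},$$

$$E(t,z):=\{\nu:z\in\Gamma_\nu(t)\},\qquad X_t:=\{z\in\Omega:h_\nu(t,z)\le0\text{ for all }\nu\}.$$

Thus $\Gamma_\nu(t)$ is a moving cap, possibly empty, and $X_t$ is what remains of the sphere when the open caps are removed.

**LEMMA 3.4.** *There is a countable family of $C^\infty$ maps $(q_\nu,c_\nu)$ with the following properties.*

(a) *For each $\eta<1$, we have $\min c_\nu>\eta$ for all but finitely many $\nu$.*

(b) *For each $(t,z)\in T\times B$, we have $\#E(t,z)\le r-1$, and the vectors $q_\nu(t)$, $\nu\in E(t,z)$, are linearly independent.*

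(c) *If $t\mapsto\mu_t\in\mathcal P(\Omega)$ is continuous, and each $\mu_t$ is carried by $X_t$ and has barycenter $0$, then $\#\operatorname{supp}\mu_t\ge2^r$ for some $t$.*

*Proof.* **Step 1: construction.** The indices $\nu$ are the nodes of a tree of finite sequences of positive integers. Each node other than the root carries a cap. We write $\kappa\preceq\nu$ if $\kappa$ is a nonempty initial segment of $\nu$, possibly $\nu$ itself.

Call $t\in T$ *$\nu$-regular* if, for every $w\in\Omega$, the family consisting of $w$ and the vectors $q_\kappa(t)$ with $\kappa\preceq\nu$ and $h_\kappa(t,w)=0$ is linearly independent. Since $\Omega$ is compact and only finitely many $\kappa$ are involved, the $\nu$-regular points form an open set.

Each node will have an open set $V_\nu\subseteq T$, a compact set $Q_\nu\subseteq V_\nu$ that is nowhere dense in $T$, and a countable dense subset $D_\nu$ of $Q_\nu$ consisting of $\nu$-regular points. At the root, take $V=T$ and $Q=D=\{t_*\}$ for some point $t_*$.

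By a *disc* we mean a set $U=\{z\in\Omega:|z-w|\le\delta\}$, where $w$ lies in a fixed countable dense subset of $\Omega$ and $\delta\in(0,1)$ is rational. Let $U'$ be the concentric disc of radius $\delta/2$.

Suppose that $\nu$ has been constructed. A *task* of $\nu$ is a triple $(t_0,U,k)$, with $t_0\in D_\nu$, $U$ a disc and $k$ a positive integer, such that

- the set $E_0:=\{\kappa\preceq\nu:\Gamma_\kappa(t_0)\cap U\ne\emptyset\}$ has at most $r-2$ elements, and
- for every $q\in U$, the vectors $q$ and $q_\kappa(t_0)$, $\kappa\in E_0$, are linearly independent.

Enumerate the tasks of $\nu$, if there are any. For the $l$th task we create a child $\nu'=(\nu,l)$ as follows.

By compactness, there is $\alpha>0$ such that all $t$ near $t_0$ satisfy:

1. $t$ is $\nu$-regular;
2. each nonempty $\Gamma_\kappa(t)$ with $\kappa\preceq\nu$ and $\kappa\notin E_0$ has distance greater than $\alpha$ from $U$;
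3. for every $q\in U$, the vectors $q$ and $q_\kappa(t)$, $\kappa\in E_0$, are linearly independent.

Choose an open ball $V_{\nu'}$ consisting of such points and lying within $1/k$ of $t_0$. We require its closure to lie in $V_\nu\setminus Q_\nu$ and to miss the closures of the balls of the earlier children. This is possible because $Q_\nu$ is closed and nowhere dense, and the finitely many earlier closed balls miss $t_0$.

Let $Q_{\nu'}\subseteq V_{\nu'}$ be a closed $(r-1)$-dimensional coordinate ball, and let $D_{\nu'}$ be a countable dense subset of it. Since $r-1<m$, the set $Q_{\nu'}$ is nowhere dense in $T$. Using coordinates and a cutoff function, choose a smooth map $q_{\nu'}:T\to U$ that maps $Q_{\nu'}$ homeomorphically onto $U'$.

Next choose $\beta\in(\frac12,1)$ so close to $1$ that $1-\beta<2^{-\|\nu'\|}$, where $\|\nu'\|$ is the sum of the entries of $\nu'$, and that each cap $\{z\in B:\langle q,z\rangle\ge\beta\}$, $q\in\Omega$, lies within $\min\{\alpha,1/k\}$ of $q$. We also require that, for every $t\in D_{\nu'}$ and $E'\subseteq E_0$, the affine subspace

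$$\{z:\langle q_{\nu'}(t),z\rangle=\beta,\ \ h_\kappa(t,z)=0\text{ for }\kappa\in E'\} \tag{3.2}$$

is not at distance $1$ from the origin. By property 3, the squared distance is a quadratic polynomial in $\beta$ with positive leading coefficient. So only countably many values of $\beta$ are excluded. Finally, take a smooth $c_{\nu'}:T\to[\beta,2]$ that equals $\beta$ on $Q_{\nu'}$ and $2$ outside $V_{\nu'}$.

We check that each $t\in D_{\nu'}$ is $\nu'$-regular. By property 1, only points $w\in\Omega$ with $h_{\nu'}(t,w)=0$ need attention. By property 2, the set $E':=\{\kappa\preceq\nu:h_\kappa(t,w)=0\}$ is then contained in $E_0$, so the normals in (3.2) are independent. If $w$ were in their span, it would be the point of (3.2) nearest to the origin, contrary to the choice of $\beta$. This completes the construction.

**Step 2: proof of (a) and (b).** Only finitely many nodes have a given value of $\|\nu\|$, so (a) holds.

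The cap $\Gamma_\kappa(t)$ is empty unless $t\in V_\kappa$. Incomparable nodes have disjoint sets $V$, and the sets $V$ of the proper descendants of $\nu$ miss $Q_\nu$. Hence each $E(t,z)$ is a chain, and

$$t\in Q_\nu,\ \ \Gamma_\kappa(t)\ne\emptyset\quad\Longrightarrow\quad\kappa\preceq\nu. \tag{3.3}$$

Take a nonempty finite subset of $E(t,z)$, and let $\nu'$ be its longest node. Then $t\in V_{\nu'}$, and $z$ lies within $\alpha$ of the disc $U$ used to create $\nu'$. By property 2, the other nodes of the subset belong to $E_0$. The subset thus has at most $r-1$ elements, and their normals are independent by property 3. This proves (b).

**Step 3: proof of (c).** Suppose that $\#\operatorname{supp}\mu_t<2^r$ for all $t$. Define

$$W(t):=\sum_{v\in\operatorname{supp}\mu_t}2^{\,r-1-\#E(t,v)}.$$

At $t_*$ all caps are empty and there are at least two atoms, so $W(t_*)\ge2^r$. Among all $t\in\bigcup_\nu D_\nu$ with $W(t)\ge2^r$, choose one with the largest number of atoms, say $t_0\in D_\nu$. Since $W(t_0)$ exceeds this number, some atom $w$ of $\mu_{t_0}$ has $\#E(t_0,w)\le r-2$.

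As $w\in X_{t_0}$, we have $h_\kappa(t_0,w)=0$ for all $\kappa\in E(t_0,w)$. By (3.3) and $\nu$-regularity, there is a small disc $U$ such that $w$ is interior to $U'$, no other atom lies in $U$, and $(t_0,U,k)$ is a task of $\nu$ for every $k$.

Choose pairwise disjoint open neighborhoods $O_v\subseteq\Omega$ of the atoms $v$ of $\mu_{t_0}$. We require that $O_w\subseteq U'$, that $\operatorname{cl}O_v$ miss $U$ for $v\ne w$, and that each $\operatorname{cl}O_v$ meet $\Gamma_\kappa(t_0)$ only for $\kappa\in E(t_0,v)$.

Let $\nu'$ be the child for the task $(t_0,U,k)$, with $k$ large. By (2.1), (3.3) and continuity, every $t\in Q_{\nu'}$ satisfies $\mu_t(O_v)>0$ for all $v$, and

$$\begin{aligned}E(t,z)&\subseteq E(t_0,v)&&\text{for }z\in O_v,\ v\ne w,\\ E(t,z)&\subseteq E(t_0,w)\cup\{\nu'\}&&\text{for }z\in O_w.\end{aligned} \tag{3.4}$$

Assume that, for every $t\in Q_{\nu'}$, the set $O_w$ contains exactly one atom $w(t)$ of $\mu_t$. Then $w(\cdot)$ is continuous by (2.1). Brouwer's theorem, applied to
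$$w(\cdot)\circ(q_{\nu'}|_{Q_{\nu'}})^{-1}:U'\to U',$$
gives $t\in Q_{\nu'}$ with $w(t)=q_{\nu'}(t)$. But then $h_{\nu'}(t,w(t))=1-\beta>0$, which contradicts $w(t)\in X_t$.

So the set of $t\in Q_{\nu'}$ for which $O_w$ contains at least two atoms is nonempty. It is relatively open by (2.1), and therefore contains a point $t_1\in D_{\nu'}$. By (3.4), two atoms in $O_w$ together contribute at least as much to $W(t_1)$ as $w$ contributes to $W(t_0)$. For $v\ne w$, any atom in $O_v$ contributes at least as much as $v$ did. Thus $W(t_1)\ge W(t_0)$, while $\mu_{t_1}$ has more atoms than $\mu_{t_0}$. This contradicts the choice of $t_0$. □

We now place all the sets $X_t$ in one convex body. Stability depends on all faces of the body, including those close to the prescribed ones. A partial Legendre transform lets us compute the dimension of every face.

**LEMMA 3.5.** *There is a stable convex body $K\subseteq\mathbb R^{m+1}\times\mathbb R^r$, with $0\in\operatorname{int}K$ and with gauge of class $C^\infty$ off the origin, that has the following property. For each $t\in T$, the point $(t,0)$ lies in $\operatorname{bd}K$, and every $\mu\in\mathcal P(\operatorname{ext}K)$ with barycenter $(t,0)$ is carried by $\mathbb R^{m+1}\times X_t$.*

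*Proof.* Let $\theta:\mathbb R\to[0,\infty)$ be a smooth function that vanishes on $(-\infty,0]$ and satisfies $\theta''>0$ on $(0,\infty)$. Fix $R>1$ with $\theta(R^2-1)>\frac12$. Let $\chi:(0,\infty)\to[0,1]$ be smooth, compactly supported and equal to $1$ on $[\frac12,2]$.

For $t\in\mathbb R^{m+1}\setminus\{0\}$, write $\hat t:=t/|t|$ and define

$$\varphi(t,z):=\chi(|t|)\sum_\nu\varepsilon_\nu\,\theta(h_\nu(\hat t,z)),\qquad\varphi(0,z):=0.$$

Choose the numbers $\varepsilon_\nu>0$ so small that the series and all its derivatives converge locally uniformly, and that

$$\varphi\le\tfrac18,\qquad|\nabla_t\varphi|\le\tfrac18,\qquad\|\nabla_t^2\varphi\|\le\tfrac12\qquad\text{whenever }|z|\le R. \tag{3.5}$$

Put

$$H(t,p,z):=\langle t,p\rangle-\tfrac12|t|^2+\theta(|z|^2-1)+\varphi(t,z),$$

$$\Psi(p,z):=\max_{t\in\mathbb R^{m+1}}H(t,p,z),\qquad K:=\{\Psi\le\tfrac12\}.$$

The function $\Psi$ is finite and convex. It satisfies
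$$\Psi(p,z)\ge\tfrac12|p|^2+\theta(|z|^2-1)\quad\text{and}\quad\Psi(p,0)=\tfrac12|p|^2.$$
Thus $K$ is a convex body in $\{|p|\le1,\ |z|<R\}$, with $0\in\operatorname{int}K$ and $T\times\{0\}\subseteq\operatorname{bd}K$.

For $|z|<R$, the function $H$ is strongly concave in $t$ by (3.5). Its unique maximizer $t=t(p,z)$ is characterized by

$$p=t-\nabla_t\varphi(t,z), \tag{3.6}$$

and is smooth by the implicit function theorem. So $\Psi$ is smooth near $K$. Since $\langle\nabla\Psi(u),u\rangle\ge\Psi(u)-\Psi(0)=\frac12$ on $\operatorname{bd}K$, the gauge of $K$ is smooth off the origin.

Fix $u=(p,z)\in\operatorname{bd}K$ and let $t:=t(p,z)$. If $|z|<1$, then $\frac12\le\frac12|p|^2+\frac18$. By (3.5) and (3.6), this gives $\frac12<|t|<2$, so the cutoff equals $1$ near $t$. We claim that

$$d(u)=\begin{cases}0,&|z|\ge1,\\ r-\#E(\hat t,z),&|z|<1.\end{cases} \tag{3.7}$$

Let $(p',\zeta)\in L(u)$. The convex function $\tau\mapsto H(t,p+\tau p',z+\tau\zeta)$ is at most $\frac12$ near $0$ and equals $\frac12$ at $0$. Hence it is constant near $0$, and $t$ remains the maximizer. By (3.6), $\zeta=0$ forces $p'=0$. So the map $(p',\zeta)\mapsto\zeta$ is injective on $L(u)$.

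Moreover, each convex summand of $H(t,\cdot,\cdot)$ must be affine along this short segment. If $|z|\ge1$ and $\zeta\ne0$, then $\theta(|z+\tau\zeta|^2-1)$ is strictly convex on at least one side of $\tau=0$. This proves the first case of (3.7). If $|z|<1$, the same argument applied to $\theta(h_\nu(\hat t,z+\tau\zeta))$ gives

$$\langle q_\nu(\hat t),\zeta\rangle=0\quad\text{for each }\nu\in E(\hat t,z). \tag{3.8}$$

Conversely, let $|z|<1$ and let $\zeta$ satisfy (3.8). By Lemma 3.4(a), all terms of $\varphi$ with $\nu\notin E(\hat t,z)$ vanish on a common neighborhood of $(t,z)$. Hence, for small $\tau$, the value $\varphi(t,z+\tau\zeta)$ is constant, and

$$\nabla_t\varphi(t,z+\tau\zeta)=\sum_{\nu\in E(\hat t,z)}\varepsilon_\nu\,\theta'(h_\nu(\hat t,z))\,\nabla_t\big[h_\nu(\hat t,z+\tau\zeta)\big]$$

is affine in $\tau$. Put $p(\tau):=t-\nabla_t\varphi(t,z+\tau\zeta)$. By (3.6), $t$ is the maximizer at $(p(\tau),z+\tau\zeta)$. Near $t$, the function $\varphi$ is homogeneous of degree zero in its first variable, so $\langle t,\nabla_t\varphi\rangle=0$. Consequently,
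$$\Psi(p(\tau),z+\tau\zeta)=\tfrac12|t|^2+\varphi(t,z)$$
does not depend on $\tau$. Thus $\zeta$ is the second component of a vector in $L(u)$. Together with Lemma 3.4(b), this proves (3.7).

If $|z|<1$, Lemma 3.4(a) gives $E(\hat t_1,z_1)\subseteq E(\hat t,z)$ for all $(t_1,z_1)$ near $(t,z)$. Since $t(p,z)$ is continuous, (3.7) shows that $d$ is lsc. So $K$ is stable. As $\#E\le r-1$, we also obtain

$$\operatorname{ext}K=\{(p,z)\in\operatorname{bd}K:|z|\ge1\}. \tag{3.9}$$

Finally, let $t\in T$ and let $\mu\in\mathcal P(\operatorname{ext}K)$ have barycenter $(t,0)$. On $K$, the inequality $H(t,p,z)\le\frac12$ reads
$$\langle t,p\rangle+\theta(|z|^2-1)+\varphi(t,z)\le1.$$
The first term has $\mu$-integral $1$, and the other two are continuous and nonnegative. Both therefore vanish on $\operatorname{supp}\mu$. There we have $|z|\le1$ and $h_\nu(t,z)\le0$ for all $\nu$. By (3.9), $z\in X_t$. □

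We can now prove the main theorem.

**THEOREM 3.6.** *Let $n\ge5$, $r:=\lfloor(n-1)/2\rfloor$ and $m:=n-1-r$. There is a positive $C^\infty$ function $b$ on $I:=\mathbb S^{n-1}$ such that* (1.1) *is dual stable and* (1.2) *holds with*

$$J:=\mathbb S^m,\qquad u_j:=(j,0),\qquad a_j:=1.$$

*For this containment,*

(i) *each $j$ has a certificate with at most $n$ atoms;*

(ii) *there is a continuous family of finitely supported certificates;*

(iii) *every continuous family of certificates satisfies $\#\operatorname{supp}\lambda_j\ge2^r$ for some $j$.*

*Proof.* Note that $m\ge r\ge2$. Let $K$ be the body of Lemma 3.5 and let $\gamma$ be its gauge. The set $\{u/|u|:u\in\operatorname{ext}K\}$ is closed, so it is the zero set of a smooth function $g\ge0$ on $\mathbb S^{n-1}$. Put $b:=\gamma+g$.

Since $b\ge\gamma$, we have $K^\circ\subseteq S$. The constraints with $g(i)=0$ give $S\subseteq(\operatorname{ext}K)^\circ=K^\circ$. Hence $S=K^\circ$, $\sigma=\gamma$ and $X=\operatorname{ext}K$. The system is dual stable by Corollary 3.2.

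As $\sigma(u_j)=1$, the containment holds, and the certificates for $j$ are exactly the members of $\Lambda(u_j)$. Assertions (i) and (ii) follow from Lemma 2.3(b) and Theorem 3.3.

By Lemma 2.3(a), a continuous family of certificates gives a continuous family in $\mathcal P(\operatorname{ext}K)$ with barycenters $(j,0)$ and with supports of the same cardinalities. By Lemma 3.5, its marginals on $\mathbb R^r$ satisfy the hypotheses of Lemma 3.4(c). Taking a marginal cannot enlarge a finite support, so (iii) follows. □

Theorems 3.3 and 3.6 prove (1.4).

**REMARK 3.1.** The logarithms of the two bounds differ by a factor of order $\log n$. We have not determined whether $N(n)\le C^n$ for an absolute constant $C$. The construction uses infinitely many cutoff functions, and we claim no such lower bound for analytic data.

The following example shows that Theorem 3.3 needs both of its hypotheses. It uses the classical idea of averaging over the fibers of an open map (see [11]). We also use Wilson's theorem [16] that the Menger curve admits a continuous open map onto every Peano continuum.

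**EXAMPLE 3.1.** Let $M\subseteq\mathbb R^3$ be the Menger curve and let $\pi:M\to\mathbb S^2$ be a continuous open surjection. For $c\in\{0,1\}$, consider the following system in $(x,y)\in\mathbb R^3\times\mathbb R^3$:

$$\langle\pi(w),x\rangle+\langle w,y\rangle\le1\quad(w\in M),\qquad\pm y_l\le c\quad(l=1,2,3). \tag{3.10}$$

Its solution set is bounded and its normals have distinct directions. So it takes the form (1.1) after a continuous rescaling, which affects neither supports nor continuity. We work with (3.10) directly.

The map $\Phi(j):=\mathcal P(\pi^{-1}(j))$ is lsc. Indeed, if $j_k\to j$, openness and compactness give $\pi^{-1}(j_k)\to\pi^{-1}(j)$ in the Hausdorff metric, and a measure can be transported by a Borel nearest point map.

The space $\mathcal P(M)$ embeds affinely and homeomorphically in $\ell^2$. Michael's theorem [8], for lsc maps from a metric space to the nonempty closed convex subsets of a Banach space, thus gives a continuous selection $\mu_j\in\Phi(j)$. Put
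$$J:=\mathbb S^2,\qquad u_j:=\Big(j,\int w\,d\mu_j\Big),\qquad a_j:=1.$$
Then $(\mu_j)$ is a continuous family of certificates, so (1.2) holds.

*For either value of $c$, every continuous family of certificates has a member with infinite support.* To see this, let $\lambda_j$ be the restriction of the $j$th certificate to $M$. It depends continuously on $j$, because the six other indices are isolated. From $\int\pi\,d\lambda_j=j$ and $\lambda_j(M)\le1$ we get $\lambda_j\in\Phi(j)$.

Suppose that all supports are finite. By Baire's theorem, their cardinalities are bounded on some nonempty open subset of $\mathbb S^2$. Near a point of that subset with maximal cardinality, the atoms vary continuously by (2.1). Any one of them gives a continuous local section of $\pi$, which embeds a two-dimensional disc in $M$. This is impossible, since $M$ is one-dimensional.

For $c=1$, (3.10) is a Slater system. So dual stability cannot be omitted from Theorem 3.3, even for a containment that has continuous certificates.

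For $c=0$, exactly six affine constraints are active at the origin, and the others are uniformly slack there. The origin is therefore a weak Slater point, and hence a quasi Slater point, in the sense of [6, Definition 3.1].

This system is also dual stable. We have $\sigma(u',u'')=|u'|$, and $\Lambda(u',u'')$ consists of the triples $(\lambda,\alpha^+,\alpha^-)$ with

$$\lambda\in|u'|\,\Phi(u'/|u'|),\qquad\alpha^\pm\in\mathbb R^3_+,\qquad\alpha^+-\alpha^-=u''-\int w\,d\lambda,$$

where $\lambda=0$ if $u'=0$. Along a convergent sequence of objectives, approximate $\lambda$ using the lower semicontinuity of $\Phi$. Then add the positive and negative parts of the vanishing error to $\alpha^+$ and $\alpha^-$. This proves that $\Lambda$ is lsc. Hence the Slater condition in Theorem 3.3 cannot be replaced by the weak or quasi Slater condition.

## 4. Applications.

We record one consequence for convex geometry and one for approximate certificates.

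### 4.1. A continuous Carathéodory theorem.

For a polytope in $\mathbb R^n$, a triangulation without new vertices represents each point by at most $n+1$ extreme points, continuously in the point. For stable sets, a bound depending only on $n$ still exists, but it cannot be polynomial.

**THEOREM 4.1.** *Every stable compact convex set $K\subseteq\mathbb R^n$ admits a continuous right inverse of the barycenter map $\mathcal P(\operatorname{ext}K)\to K$ whose values are supported on at most $(2n)^n$ points. For each $n\ge5$, there is a stable convex body in $\mathbb R^n$ with $C^\infty$ boundary for which every continuous right inverse has a value whose support contains at least $2^{\lfloor(n-1)/2\rfloor}$ points.*

*Proof.* The first assertion is Proposition 3.1. For the second, take the body of Lemma 3.5 with $m$ and $r$ as in Theorem 3.6. Restrict the right inverse to $T\times\{0\}$ and apply Lemma 3.4(c) to its marginals on $\mathbb R^r$. □

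### 4.2. Approximate certificates.

A positive tolerance restores the bound $n$. The obstruction then appears in the modulus of continuity as the tolerance tends to zero. Here we metrize the weak\* topology on nonnegative measures by the bounded Lipschitz metric.

**COROLLARY 4.2.** *Consider the system of Theorem 3.6, and replace $a_j=1$ by $a_j=1+\varepsilon$.*

(i) *For each $\varepsilon>0$, there is a continuous family of certificates with at most $n$ atoms each.*

(ii) *Let $\varepsilon_k\downarrow0$, and let $(\lambda_j^k)_{j\in J}$ be certificates for the tolerance $\varepsilon_k$, each supported on fewer than $2^r$ points. Then the maps $j\mapsto\lambda_j^k$, $k\in\mathbb N$, are not equicontinuous.*

*Proof.* (i) Choose a polytope $P$ with vertices in $\operatorname{ext}K$ and $K\subseteq(1+\varepsilon)P$. Triangulate $\operatorname{bd}P$ without new vertices. The cones over the simplices cover $\mathbb R^n$, and the resulting conic coordinates of $u_j$ are continuous in $j$. At most $n$ of them are nonzero, and their sum is at most $1+\varepsilon$. Each vertex of $P$ has the form $i/b(i)$, so these coordinates give the certificates.

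(ii) The masses are bounded by $(1+\varepsilon_1)/\min b$, so all the measures lie in one compact set. If the maps were equicontinuous, the Arzelà–Ascoli theorem would give a uniformly convergent subsequence. Its limit would be a continuous family of certificates for $a_j=1$. By (2.1), each member would be supported on fewer than $2^r$ points, contrary to Theorem 3.6(iii). □

For $n\ge9$ we have $n<2^r$. In these dimensions, assertion (ii) applies to every discretization scheme for this example that returns certificates with at most $n$ atoms, as basic dual solutions do.

## REFERENCES

[1] J.-P. Aubin and A. Cellina, *Differential Inclusions*, Springer-Verlag, Berlin, 1984.

[2] A. Clausing and G. Mägerl, *Generalized Dirichlet problems and continuous selections of representing measures*, Math. Ann., 216 (1975), pp. 71–78.

[3] V. Jeyakumar, *Characterizing set containments involving infinite convex constraints and reverse-convex constraints*, SIAM J. Optim., 13 (2003), pp. 947–959.

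[4] J. A. Kalman, *Continuity and convexity of projections and barycentric coordinates in convex polyhedra*, Pacific J. Math., 11 (1961), pp. 1017–1022.

[5] C. Li, K. F. Ng, J.-C. Yao and X. Zhao, *The FM and BCQ qualifications for inequality systems of convex functions in normed linear spaces*, SIAM J. Optim., 31 (2021), pp. 1410–1432.

[6] C. Li, X. Zhao and Y. Hu, *Quasi-Slater and Farkas–Minkowski qualifications for semi-infinite programming with applications*, SIAM J. Optim., 23 (2013), pp. 2208–2230.

[7] O. L. Mangasarian, *Set containment characterization*, J. Global Optim., 24 (2002), pp. 473–480.

[8] E. Michael, *Continuous selections. I*, Ann. of Math., 63 (1956), pp. 361–382.

[9] R. C. O'Brien, *On the openness of the barycentre map*, Math. Ann., 223 (1976), pp. 207–212.

[10] S. Papadopoulou, *On the geometry of stable compact convex sets*, Math. Ann., 229 (1977), pp. 193–200.

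[11] A. Pełczyński, *Linear extensions, linear averagings, and their applications to linear topological classification of spaces of continuous functions*, Dissertationes Math., 58 (1968).

[12] V. Yu. Protasov and M. E. Shirokov, *Generalized compactness in linear spaces and its applications*, Sb. Math., 200 (2009), pp. 697–722.

[13] P. Puchała, *Continuous version of the Choquet integral representation theorem*, Studia Math., 168 (2005), pp. 15–24.

[14] G. H. Shortley and R. Weller, *The numerical solution of Laplace's equation*, J. Appl. Phys., 9 (1938), pp. 334–348.

[15] J. Vesterstrøm, *On open maps, compact convex sets, and operator algebras*, J. London Math. Soc. (2), 6 (1973), pp. 289–297.

[16] D. C. Wilson, *Open mappings of the universal curve onto continuous curves*, Trans. Amer. Math. Soc., 168 (1972), pp. 497–515.
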